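\documentclass[11pt]{amsart}
\usepackage[a4paper,left=2cm,right=2cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}
\newcommand{\step}[1]{\vspace{2mm}\textbf{\textit{#1 step:}}}

\begin{document}
\title{The monotonicity of the Faber--Krahn deficit along the Gauss curvature flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for every bounded open set $\Om\subset\R^n$, the difference between the volume of $\Om^t$ and the volume of the ball with the same first Dirichlet eigenvalue is non-increasing in $t$. Here $(\Om^t)$ is Firey's wearing process, which for convex bodies is the Gauss curvature flow. The same holds for the Cheeger constant, the torsional rigidity and the first eigenvalue of the $p$-Laplacian. This proves the Faber--Krahn inequality by a geometric flow, in every dimension and without convexity, answering a question of Huang, Li, Xie and Yang. The key is a sharp bound on the boundary gradient of the first eigenfunction. In the plane, we also prove the monotonicity along the curve shortening flow of any smooth Jordan curve, with an exact formula for the deficit. Finally, we show that several scale-invariant versions of the statement are false.
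\end{abstract}

\maketitle

\section{Introduction}

Let $\Om$ be a non-empty bounded open subset of $\R^n$, with $n\ge2$, and let $1\le q\le p<\infty$. We study the constants
\begin{equation}\label{def:lambda}
\lambda_{p,q}(\Om):=\inf\left\{\int_\Om|\nabla u|^p\,dx\ \Big|\ u\in C_c^\infty(\Om),\ \|u\|_{L^q}=1\right\}.
\end{equation}
They include the first Dirichlet eigenvalue $\lambda_1=\lambda_{2,2}$, the inverse $\lambda_{2,1}$ of the torsional rigidity, and the Cheeger constant $h=\lambda_{1,1}$. For Lipschitz sets, $h(\Om)$ is the infimum of $P(E)/|E|$ over $E\subset\Om$.

The functional $\lambda_{p,q}$ is homogeneous of degree $-p\gamma$, where
$$\gamma:=1+\frac nq-\frac np\ge1.$$
We denote by $R_{p,q}(\Om)$ the radius of the ball on which it takes the same value as on $\Om$. For instance, $R_{1,1}=n/h$ and $R_{2,2}=j/\sqrt{\lambda_1}$, where $j$ is the first positive zero of the Bessel function $J_{n/2-1}$. Writing $\omega_n$ for the volume of the unit ball, the Faber--Krahn inequality says that the \textit{deficit}
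$$\delta_{p,q}(\Om):=|\Om|-\omega_nR_{p,q}(\Om)^n$$
is non-negative. \vspace{2mm}

The classical proof uses symmetrization, which can be carried out continuously \cite{brock}. One would like to know whether the inequality also reflects a monotonicity along a natural erosion of the set, defined by its geometry alone. For the perimeter, this is well understood. The isoperimetric quotient of convex bodies is monotone along parallel bodies \cite{richter}, and that of convex curves is monotone along the curve shortening flow \cite{gage}. Without convexity, curvature flows lead to the isoperimetric inequality through the isoperimetric \textit{difference}, see \cite{topping,schulze}. \vspace{2mm}

Much less is known for the functionals \eqref{def:lambda}. Ftouhi \cite{ftouhi} proved that $\sqrt{|\Om|}\,h(\Om)$ is monotone along the parallel bodies of a planar convex set. He conjectured analogous statements in higher dimensions and for $\lambda_1$. His theorem was extended to isoperimetric profiles, still in the plane, in \cite{ffs}.

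Huang, Li, Xie and Yang \cite[Theorem 1.10]{hlxy} proved that a deficit in the Saint-Venant inequality is monotone along the mean curvature flow of smooth convex bodies. They point out that their argument requires the solution on the ball to be quadratic, so that it does not apply to $\lambda_1$. They ask whether $|\Om|^{2/n}\lambda_1(\Om)$ decreases along this flow, and whether the Faber--Krahn inequality can be proved by any geometric flow at all, even for smooth convex bodies. \vspace{2mm}

We answer the second question positively, for all bounded open sets. The flow is Firey's model of a worn stone \cite{firey}: the set is hit by hyperplanes coming from all directions with the same frequency, and it loses matter at the points of contact.

Let $\K^n$ be the class of non-empty bounded open convex subsets of $\R^n$. If $C\in\K^n$, then for almost every $\theta\in\Sp$ the function $x\mapsto x\cdot\theta$ has a unique maximum point $x_C(\theta)$ on $\overline C$. The \textit{Gauss curvature measure} $\mu_C$ is the image of the surface measure $d\theta$ by $x_C$.

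\begin{definition}\label{def:flow}
Let $T:=|\Om|/(n\omega_n)$. A wearing flow of $\Om$ is a family $\Om^t=\Om\cap C^t$, $t\in[0,T)$, where the sets $C^t\in\K^n$ satisfy $C^t=\bigcup_{s>t}C^s$ and
\begin{equation}\label{eq:flow}
\forall t\in[0,T),\qquad \mathbf 1_{\Om\setminus C^t}\,dx=\int_0^t\mu_{C^s}\,ds.
\end{equation}
\end{definition}

In particular, $|\Om^t|=|\Om|-n\omega_nt$. We will check that this flow exists, that it is unique and that $C^t=\conv\Om^t$. If $\Om$ is smooth and uniformly convex, it is the classical flow whose inner normal speed is the Gauss curvature $K$. That flow shrinks $\Om$ to a round point \cite{tso,gh,andrews,bcd}.

The flow itself is not new. Its non-convex version was studied by Ishii and Mikami \cite{im}, and Definition \ref{def:flow} adapts the transport formulation given for convex sets by Bogachev and Kolesnikov \cite{bk}. Our main result concerns the behavior of $\lambda_{p,q}$ along it.

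\begin{theorem}\label{th:main}
Let $\Om\subset\R^n$ be a non-empty bounded open set and $(\Om^t)$ its wearing flow. For all $1\le q\le p<\infty$, the function
$$t\in[0,T)\longmapsto\delta_{p,q}(\Om^t)$$
is non-increasing and tends to $0$ as $t\to T$. If $p>1$ and $\Om$ is smooth and uniformly convex, it is strictly decreasing on every interval on which $\Om^t$ is not a ball.
\end{theorem}

Some remarks are in order:
\begin{itemize}
\item The flow does not depend on $(p,q)$. Thus one evolution decreases all the deficits at once, among which
$$|\Om|-\omega_n\,j^n\lambda_1(\Om)^{-n/2}\qquad\text{and}\qquad|\Om|-\omega_n\,n^nh(\Om)^{-n}.$$
\item The monotonicity amounts to the estimate
\begin{equation}\label{ineq:main}
R_{p,q}(\Om^t)^n\ge R_{p,q}(\Om)^n-nt,
\end{equation}
which is an equality for balls. Hence, among all sets with a given eigenvalue, the ball has the largest eigenvalue at every later time.
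\item The deficit cannot be replaced by a scale-invariant quotient, and the power $n$ of the radius is the smallest one that works for all $p$, see Proposition \ref{prop:optimal}.
\end{itemize}

The infinitesimal form of \eqref{ineq:main} is the following sharp inequality.

\begin{theorem}\label{th:gradient}
Let $p>1$ and $1\le q\le p$. Let $\Om\subset\R^n$ be a smooth bounded domain, let $\Gamma:=\partial\Om\cap\partial(\conv\Om)$, and let $u$ be the positive minimizer of \eqref{def:lambda} in $W^{1,p}_0(\Om)$. Then
$$\int_\Gamma|\nabla u|^pK\,d\Ha^{n-1}\le\frac{p\gamma}{p-1}\cdot\frac{\lambda_{p,q}(\Om)}{R_{p,q}(\Om)^n},$$
with equality if and only if $\Om$ is a ball. For $p=q=2$, the right-hand side is $2j^{-n}\lambda_1(\Om)^{1+n/2}$.
\end{theorem}

The proof combines two ideas:
\begin{itemize}
\item To each point $x$, we attach the radial solution that takes the value $u(x)$ with slope $|\nabla u(x)|$ on some sphere, and we record its energy inside that sphere. Matching a domain with a ball through $|\nabla u|/u$ is reminiscent of Bossel's method for the Robin problem \cite{bossel}.
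\item We follow this energy along the maximum points of $u$ on parallel hyperplanes and integrate over their direction. This is a contact set argument of Alexandrov--Bakelman--Pucci (ABP) type, see \cite{cabre}. Directional maxima of the torsion function were used for another purpose in \cite{deng}.
\end{itemize}

For non-convex plane curves, the wearing flow differs from the curve shortening flow. The latter shrinks every smooth Jordan curve to a point, and the enclosed area decreases at rate $2\pi$ \cite{gh,grayson}. Along it, we obtain an identity.

\begin{theorem}\label{th:csf}
Let $\Om\subset\R^2$ be bounded by a smooth Jordan curve, and let $\Om(t)$, $0\le t<T=|\Om|/2\pi$, be its evolution by the curve shortening flow. For every $p\in[1,\infty)$, the function $t\mapsto\delta_{p,p}(\Om(t))$ is non-increasing. Moreover,
$$|\Om|-\frac{\pi j^2}{\lambda_1(\Om)}=\int_0^T\frac{2\pi}{\lambda}\int_{\Om(t)\cap\{\nabla u\neq0\}}\Big[(1-r\kappa)^2|\nabla u|^2+r^2\big(\partial_e|\nabla u|\big)^2\Big]dx\,dt.$$
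Here $(\lambda,u)$ is the first eigenpair of $\Om(t)$, with $u>0$ and $\|u\|_{L^2}=1$. The curvature and the unit tangent of the level lines of $u$ are denoted by $\kappa$ and $e$, and $r\in(0,j/\sqrt\lambda)$ is defined by $\sqrt\lambda\,J_1(\sqrt\lambda\,r)/J_0(\sqrt\lambda\,r)=|\nabla u|/u$.
\end{theorem}

\textbf{Outline of the paper:} Section \ref{s:notations} fixes the notation and constructs the energy function. The three theorems are proved in Section \ref{s:proofs}, and two consequences are drawn in Section \ref{s:discussion}. Section \ref{s:other} deals with scale-invariant quotients. There we disprove the conjecture of \cite{ftouhi} on $\lambda_1$ and answer the first question of \cite{hlxy} quoted above negatively for $n\ge3$.

\section{Notations and preliminaries}\label{s:notations}

Unless otherwise stated, $p>1$ and $q\in[1,p]$ are fixed, and we write $\lambda$ and $R$ for $\lambda_{p,q}$ and $R_{p,q}$. A domain is a connected open set.

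\begin{itemize}
\item We set $\lambda(\emptyset)=+\infty$, $R(\emptyset)=0$ and $\mu_\emptyset=0$. By \eqref{def:lambda}, $R$ is monotone under inclusion and continuous along increasing unions.\vspace{1mm}

\item The support function of $C\in\K^n$ is $\sigma_C$, so that $x_C=\nabla\sigma_C$ almost everywhere. Gradients of converging convex functions converge almost everywhere. Hence $\mu_C$ is weakly continuous in $C$ for the Hausdorff distance. A nested family in $\K^n$ is Hausdorff continuous outside a countable set of times, since its mean width is monotone.\vspace{1mm}

\item If $L\in\K^n$ is smooth and uniformly convex, then $L^t$ denotes its classical Gauss curvature flow. By \cite{tso,gh}, it stays smooth and uniformly convex until it shrinks to a point at a time $T_L$. We set $L^t=\emptyset$ for $t\ge T_L$. As $\mu_{L^s}=K\,d\Ha^{n-1}$ on $\partial L^s$, a change of variables gives $\mathbf 1_{L\setminus L^t}\,dx=\int_0^t\mu_{L^s}ds$.\vspace{1mm}

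\item For a smooth bounded domain $D$ and a smooth function $V\ge0$ on $\R^n$, we set
$$\Lambda(D,V):=\min\left\{\int_D|\nabla u|^p+V|u|^p\ \Big|\ u\in W_0^{1,p}(D),\ \|u\|_{L^q}=1\right\}.$$
A non-negative minimizer $u$ is bounded and solves
\begin{equation}\label{eq:EL}
-\Delta_pu+Vu^{p-1}=\Lambda u^{q-1},\qquad\Lambda=\Lambda(D,V).
\end{equation}
It belongs to $C^{1,\alpha}(\overline D)$ by \cite{lieberman}. It is positive in $D$ and $\nabla u\ne0$ on $\partial D$ by \cite{vazquez}. By Schauder theory, it is smooth in $O:=\{x\in D\mid\nabla u(x)\ne0\}$ and of class $C^2$ on $O\cup\partial D$. If $V=0$, it is unique \cite{ds,lindqvist}, and therefore radial when $D$ is a ball.\vspace{1mm}

\item On $O\cup\partial D$, we write $g:=|\nabla u|$ and $\nu:=-\nabla u/g$. The principal curvatures $\kappa_1,\dots,\kappa_{n-1}$ of the level sets are the eigenvalues of $-D^2u/g$ on $\nu^\perp$. Their sum is $H=\dv\nu$ and their product is $K$. We have
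\begin{equation}\label{eq:level}
\partial_\nu u=-g,\qquad\partial_\nu g=-u_{\nu\nu},\qquad-\Delta_pu=g^{p-1}H+(p-1)g^{p-2}\partial_\nu g.
\end{equation}
\end{itemize}

We first recall Hadamard's formula.

\begin{lemma}\label{lem:hadamard}
Let $D(t)$ be a smooth family of smooth bounded domains with inner normal speed $v$. Then $\Lambda(t):=\Lambda(D(t),V)$ is locally Lipschitz. At every time of differentiability, each non-negative minimizer $u$ satisfies
$$\Lambda'(t)=(p-1)\int_{\partial D(t)}|\nabla u|^p\,v\,d\Ha^{n-1}.$$
\end{lemma}
\begin{proof}
Write $D(s)=F_s(D(t))$, where $(F_s)$ is a smooth family of diffeomorphisms with $F_t=\mathrm{id}$ and velocity $Y$ at $s=t$. Composition with $F_s^{-1}$ multiplies Rayleigh quotients by $1+O(|s-t|)$, which gives the Lipschitz bound.

The quotient of $u\circ F_s^{-1}$ is at least $\Lambda(s)$, with equality at $s=t$. So $\Lambda'(t)$, when it exists, equals the derivative of this quotient, namely
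$$\int_{D(t)}\Big(|\nabla u|^p-\frac pq\Lambda u^q\Big)\dv Y+u^p\dv(VY)-p|\nabla u|^{p-2}\,\nabla u\cdot DY\nabla u.$$
By \eqref{eq:EL} and the Pucci--Serrin identity, which holds for solutions that are $C^1$ up to the boundary \cite{dms}, this equals $-(p-1)\int_{\partial D(t)}|\nabla u|^p\,Y\cdot\nu$.
\end{proof}

Given $\Lambda>0$, let $\rho$ be the radius such that $\lambda(B_\rho)=\Lambda$. Let $U=U(|x|)$ be the positive minimizer on $B_\rho$, with $\|U\|_{L^q}=1$, and set $b:=-U'(\rho)$. The next lemma constructs the energy function.

\begin{lemma}\label{lem:A}
We have
\begin{equation}\label{eq:b}
(p-1)\,n\omega_n\,\rho^nb^p=p\gamma\Lambda.
\end{equation}
Moreover, there are continuous functions $r(s,g)$ and $A(s,g)$ on $Q:=[0,\infty)^2\setminus\{(0,0)\}$ that are positive for $g>0$, of class $C^1$ in $(0,\infty)^2$, and satisfy
\begin{equation}\label{eq:Aboundary}
A(s,0)=0,\qquad A(0,g)=\frac{\Lambda}{n\omega_n}\Big(\frac gb\Big)^{p\gamma},
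\end{equation}
\begin{equation}\label{eq:dA}
dA=\big(\Lambda r^ns^{q-1}-nr^{n-1}g^{p-1}\big)\,ds+(p-1)\,r^ng^{p-1}\,dg.
\end{equation}
\end{lemma}
\begin{proof}
Let $G:=-U'$. For $m>0$ and $y\in[0,\rho]$, we set
$$s=mU(y),\qquad g=m^{q/p}G(y),\qquad r=m^{1-q/p}y,\qquad A=m^{q\gamma}\int_0^yG(z)^pz^{n-1}dz.$$
Fix $m$ and denote by a prime the derivative with respect to $r$. The equation of $U$ gives
\begin{equation}\label{eq:radial}
s'=-g,\qquad(r^{n-1}g^{p-1})'=\Lambda r^{n-1}s^{q-1},\qquad A'=r^{n-1}g^p.
\end{equation}
In particular, $g>0$ for $r>0$. It follows from \eqref{eq:radial} that
$$\Big(\Lambda s^q+\frac{q(p-1)}pg^p\Big)'=-\frac{q(n-1)}rg^p\qquad\text{and}\qquad(r^{n-1}sg^{p-1})'=r^{n-1}(\Lambda s^q-g^p).$$
These relations yield Pohozaev's identity
\begin{equation}\label{eq:pohozaev}
q\gamma A=r^n\Big(\Lambda s^q+\frac{q(p-1)}pg^p\Big)-nr^{n-1}sg^{p-1},
\end{equation}
because both sides vanish at $r=0$ and have the same derivative. For $m=1$ and $y=\rho$, we have $A=\Lambda/(n\omega_n)$, which proves \eqref{eq:b}.

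For $r>0$, \eqref{eq:radial} and \eqref{eq:pohozaev} give
$$(p-1)r^ng^{p-2}\Big(sg'+\frac qpg^2\Big)=q\gamma A+r^{n-1}sg^{p-1}>0.$$
Thus $g/s^{q/p}=G(y)/U(y)^{q/p}$ has a positive derivative in $y\in(0,\rho)$, and it increases from $0$ to $+\infty$. Consequently, $(m,y)\mapsto(s,g)$ is a homeomorphism from $(0,\infty)\times[0,\rho]$ onto $Q$ and a $C^1$ diffeomorphism between the interiors. This defines $r$ and $A$ on $Q$, and \eqref{eq:Aboundary} corresponds to $y=0$ and $y=\rho$.

It remains to test \eqref{eq:dA} on two independent vector fields. On the field $\partial_r$, at fixed $m$, the right-hand side equals
$$-\Lambda r^ns^{q-1}g+nr^{n-1}g^p+r^ng\Big(\Lambda s^{q-1}-\frac{n-1}rg^{p-1}\Big)=r^{n-1}g^p=A'.$$
On the field $m\partial_m$, at fixed $y$, we have $ds=s$, $dg=\frac qpg$ and $dA=q\gamma A$. In this case, \eqref{eq:dA} is exactly \eqref{eq:pohozaev}.
\end{proof}

We note two consequences. First, if $u$ solves \eqref{eq:EL} and $r=r(u,g)$, then \eqref{eq:level} and \eqref{eq:dA} give
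\begin{equation}\label{eq:key}
\partial_\nu\big[A(u,g)\big]=g^pr^{n-1}(n-rH)-r^ng\,Vu^{p-1}\qquad\text{in }O.
\end{equation}
Second, in the setting of Lemma \ref{lem:hadamard}, let $\rho(t)$ and $b(t)$ be associated with $\Lambda(t)$. Since $\rho^{p\gamma}\Lambda$ is constant, \eqref{eq:b} shows that for almost every $t$,
\begin{equation}\label{eq:rho}
\frac d{dt}\big(\omega_n\rho^n\big)=-\int_{\partial D(t)}\Big(\frac gb\Big)^pv\,d\Ha^{n-1}.
\end{equation}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:gradient}}

By \eqref{eq:b}, the right-hand side in Theorem \ref{th:gradient} is $n\omega_nb^p$, and equality holds for balls. The theorem is therefore the case $V=0$ of the next statement. The potential $V$ will allow us to treat non-smooth sets later.

\begin{proposition}\label{prop:abp}
Let $D$ be a smooth bounded domain, $\Gamma:=\partial D\cap\partial(\conv D)$, and $u$ a non-negative minimizer for $\Lambda=\Lambda(D,V)$. Then
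\begin{equation}\label{ineq:abp}
\int_\Gamma\Big(\frac gb\Big)^pK\,d\Ha^{n-1}\le n\omega_n.
\end{equation}
If equality holds, then $D$ is a ball.
\end{proposition}

\begin{proof}
Let $O_+\subset O$ be the set where all the $\kappa_i$ are non-negative, and let
$$\Psi:=g^pr^{n-1}(n-rH)_+.$$

\step{First} We introduce the directional maxima of $u$. Fix $\theta\in\Sp$ such that $x_\theta:=x_{\conv D}(\theta)$ is well defined. Since $D$ is connected, $\{x\cdot\theta\mid x\in D\}$ is an interval $(z_-,z_+)$. For $z\in(z_-,z_+]$, we set
$$w(z):=\max\{u(x)\mid x\in\overline D,\ x\cdot\theta=z\},$$
and we denote by $M(z)$ the set of maximum points.

The extension of $u$ by zero is Lipschitz, and so is $w$. Hence, if $z_i\to z$ and $x_i\in M(z_i)$, all limit points of $(x_i)$ lie in $M(z)$. For $z<z_+$, we have $M(z)\subset D$, and $\nabla u$ is parallel to $\theta$ on $M(z)$. Moreover, $M(z_+)=\{x_\theta\}$ and $\partial_\theta u(x_\theta)<0$.

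Consider the values of $z$ for which $\partial_\theta u\ge0$ at some point of $M(z)$. They form a relatively closed subset of $(z_-,z_+]$. This set does not contain $z_+$, and it is non-empty because $u$ has an interior maximum. Let $z_0$ be its largest element and let $I:=(z_0,z_+)$.

For $z\in I$ and $x\in M(z)$, we have $x\in O$ and $\nu(x)=\theta$. Also $D^2u(x)\le0$ on $\theta^\perp$, so $x\in O_+$. Finally, for small $|\eps|$,
\begin{equation}\label{ineq:touch}
w(z+\eps)\ge u(x+\eps\theta),\qquad\text{with equality at }\eps=0.
\end{equation}
When $z$ ranges over a compact subset of $I$, these points $x$ stay in a compact subset of $O$. By \eqref{ineq:touch}, $w$ is therefore locally semiconvex on $I$. Let $k$ be the opposite of its right derivative. Locally in $I$, the function $k$ is bounded below by a positive constant, and $k(z)-cz$ is non-increasing for some constant $c$.

\step{Second} We follow the energy $a(z):=A(w(z),k(z))$. The function $A$ is $C^1$ and increasing in its second variable. Hence $a(z)-c'z$ is also locally non-increasing for some $c'$, and
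$$a(z_2)-a(z_1)\le\int_{z_1}^{z_2}a'(z)\,dz\qquad\text{for all }z_1<z_2\text{ in }I.$$
At almost every $z\in I$, the function $k$ is differentiable. For such $z$ and any $x\in M(z)$, \eqref{ineq:touch} gives $k(z)=g(x)$ and $k'(z)\le-u_{\nu\nu}(x)=\partial_\nu g(x)$. Using \eqref{eq:key}, we get
$$a'(z)\le\partial_\nu\big[A(u,g)\big](x)\le\Psi(x).$$

As $z\to z_+$ along such values, $a(z)\to A(0,g(x_\theta))$. At the other end, $M(z_0)$ contains a point where $\partial_\theta u\ge0$, so that
$$\int_{z_0}^{z_0+\eps}k=w(z_0)-w(z_0+\eps)\le o(\eps).$$
Thus $k(z_i)\to0$, and hence $a(z_i)\to0$, along some sequence $z_i\downarrow z_0$.

Let $\Phi(x):=(\nu(x),x\cdot\nu(x))$ for $x\in O$. We have proved that, for almost every $\theta$,
\begin{equation}\label{ineq:direction}
A\big(0,g(x_\theta)\big)\le\int_\R\ \sum_{x\in O_+\cap\,\Phi^{-1}(\theta,z)}\Psi(x)\ dz.
\end{equation}

\step{Third} We integrate over $\theta$. The map $\Phi:O\to\Sp\times\R$ has Jacobian $|K|$. Indeed, in $d(x\cdot\nu)=\nu\cdot dx+x\cdot d\nu$, the last term is a combination of the components of $d\nu$ and does not affect the determinant. In a basis made of principal directions and $\nu$, the matrix of $(d\nu,\nu\cdot dx)$ is triangular with diagonal $\kappa_1,\dots,\kappa_{n-1},1$.

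By \eqref{ineq:direction} and the area formula,
\begin{equation}\label{ineq:area}
\int_{\Sp}A\big(0,g(x_\theta)\big)\,d\theta\le\int_{O_+}g^p\,\Big(n-\sum_{i=1}^{n-1}r\kappa_i\Big)_+\,\prod_{i=1}^{n-1}(r\kappa_i)\,dx\le\int_Og^p\,dx\le\Lambda.
\end{equation}
The middle inequality holds because $n$ non-negative numbers with sum $n$ have product at most $1$.

By \eqref{eq:Aboundary}, this says that the mean of $(g(x_\theta)/b)^{p\gamma}$ over $\Sp$ is at most $1$. Since $\gamma\ge1$, Jensen's inequality gives the same bound for the mean of $(g(x_\theta)/b)^p$. The area formula for the Gauss map on $\Gamma$ turns this into \eqref{ineq:abp}.

If equality holds in \eqref{ineq:abp}, then it holds throughout \eqref{ineq:area}. Thus $r\kappa_i=1$ for all $i$, almost everywhere in $O$, and by continuity on $\partial D$. Each component of $\partial D$ is then totally umbilical with positive curvature, so $D$ is a ball.
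\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

We first prove \eqref{ineq:main} when $\Om$ is cut by a smooth convex flow. We then show that the wearing flow is unique, and we obtain it as a limit of such cuts.

\step{First} Let $L\in\K^n$ be smooth and uniformly convex. We claim that
\begin{equation}\label{ineq:cut}
\forall t\ge0,\qquad R(\Om\cap L^t)^n\ge R(\Om\cap L)^n-nt.
\end{equation}
We may assume that $\Om\cap L\ne\emptyset$. Since $R(L^t)\to0$ as $t\to T_L$, we may also assume that $t<T_L$.

Let $\varphi\in C_c^\infty(\Om\cap L)$ with $\|\varphi\|_{L^q}=1$. Choose a smooth $V\ge0$ that vanishes on the support of $\varphi$ and equals $1$ outside a compact subset of $\Om$. For $N>0$, let $\rho_N(t)$ be the radius associated with $\Lambda(L^t,NV)$. By \eqref{eq:rho} with $v=K$, and by Proposition \ref{prop:abp} with $\Gamma=\partial L^t$,
\begin{equation}\label{ineq:rhoN}
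\rho_N(t)^n\ge\rho_N(0)^n-nt.
\end{equation}
We have $\Lambda(L,NV)\le\int|\nabla\varphi|^p$ for all $N$, and
$$\liminf_{N\to\infty}\Lambda(L^t,NV)\ge\lambda(\Om\cap L^t).$$
Indeed, if the left-hand side is finite, a subsequence of minimizers converges weakly in $W_0^{1,p}(L^t)$ and strongly in $L^p$. The limit vanishes outside a compact subset of $\Om$, so it belongs to $W_0^{1,p}(\Om\cap L^t)$. Letting $N\to\infty$ in \eqref{ineq:rhoN} and optimizing over $\varphi$, we obtain \eqref{ineq:cut}.

\step{Second} We prove a comparison principle. Let $(\Om\cap C^t)$ be a wearing flow of $\Om$, with $C^t:=\emptyset$ for $t\ge T$. We set
$$\tau(x):=\inf\{t\ge0\mid x\notin C^t\}\qquad\text{and}\qquad X(s,\theta):=x_{C^s}(\theta),$$
so that $C^t=\{\tau>t\}$. By \eqref{eq:flow}, $X$ sends the measure $ds\,d\theta$ on $(0,T)\times\Sp$ to $\mathbf 1_\Om\,dx$.

We have $\tau(X(s,\theta))\le s$. Both sides have the same distribution, because $|\Om\cap\{\tau\le t\}|=n\omega_nt$. Hence
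\begin{equation}\label{eq:tau}
X(s,\theta)\in\Om\quad\text{and}\quad\tau(X(s,\theta))=s\qquad\text{for almost every }(s,\theta).
\end{equation}
In particular, $X(s,\theta)\in\Om^t$ for almost every $s>t$ and $\theta$. This gives $C^s\subset\conv\Om^t$ for almost every $s>t$, and therefore $C^t=\conv\Om^t$.

Let now $(\tilde\Om\cap\tilde C^t)$ be a wearing flow of $\tilde\Om\supset\Om$, with associated maps $\tilde\tau$ and $\tilde X$. If $s\in(0,T)$ is a continuity time of $(\tilde C^s)$, then
$$\tau(\tilde X(s,\theta))>s\ \Longrightarrow\ \sigma_{C^s}(\theta)>\sigma_{\tilde C^s}(\theta)\ \Longrightarrow\ \tilde\tau(X(s,\theta))<s.$$
We integrate over $(0,t)\times\Sp$ and use \eqref{eq:tau} for both flows, which gives
$$\big|\{x\in\tilde\Om\mid\tilde\tau<\tau,\ \tilde\tau\le t\}\big|\le\big|\{x\in\Om\mid\tilde\tau<\tau\le t\}\big|.$$
The set on the left contains the disjoint union of the set on the right and of $\Om^t\setminus\tilde C^t$. Thus $|\Om^t\setminus\tilde C^t|=0$. As $\Om^t$ is open and $\tilde C^t$ is open and convex, we get $\Om^t\subset\tilde C^t$, and so $C^t\subset\tilde C^t$.

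In particular, the wearing flow is unique. The same remark on null sets shows that $\Om^0=\Om$. By \eqref{eq:flow}, $(\Om^{s+t})_t$ is the wearing flow of $\Om^s$.

\step{Third} We construct the flow and prove \eqref{ineq:main} when $|\partial\Om|=0$. Fix $\eps>0$ and set $P_0:=\conv\Om$. If $P_k\ne\emptyset$, we choose a smooth uniformly convex set $L_k\subset P_k$ such that
$$|P_k\setminus L_k|\le\eps^2\qquad\text{and}\qquad R(\Om\cap L_k)^n\ge R(\Om\cap P_k)^n-\eps^2.$$
This is possible because $P_k$ is an increasing union of such sets. If $P_k=\emptyset$, we take $L_k=\emptyset$. We then define
$$C_\eps^t:=L_k^{t-k\eps}\quad\text{for }k\eps\le t<(k+1)\eps,\qquad P_{k+1}:=\conv(\Om\cap L_k^\eps).$$
The family $(C_\eps^t)$ is non-increasing in $t$, and $\Om\cap P_{k+1}=\Om\cap L_k^\eps$. Iterating \eqref{ineq:cut}, we get
\begin{equation}\label{ineq:scheme}
R(\Om\cap C_\eps^t)^n\ge R(\Om)^n-nt-(t+\eps)\eps.
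\end{equation}
Let $E_\eps^t$ be the disjoint union of the regions swept by these smooth flows up to time $t$. It does not meet $C_\eps^t$, and
\begin{equation}\label{eq:swept}
\mathbf 1_{E_\eps^t}\,dx=\int_0^t\mu_{C_\eps^s}\,ds,\qquad\big|\Om\setminus(C_\eps^t\cup E_\eps^t)\big|\le(t+\eps)\eps.
\end{equation}
In particular, $|C_\eps^t|\ge n\omega_n(T-t)-(t+\eps)\eps$.

By Blaschke's selection theorem, along some sequence $\eps\to0$, the sets $C_\eps^s$ converge to an element of $\K^n$ for every rational $s\in(0,T)$. Let $C^t$ be the union of these limits over rational $s>t$. Then $C^t=\bigcup_{s>t}C^s$. We call $t\in(0,T)$ \textit{regular} if it is a continuity time of $(C^t)$. By monotonicity, $C_\eps^t\to C^t$ at every regular time.

Let $s$ be regular and $k=\lfloor s/\eps\rfloor$. For every $s'<s$ and small $\eps$, we have $C_\eps^s\subset P_k\subset C_\eps^{s'}$, so $P_k\to C^s$. Every linear function attains its maximum over $\overline{P_k}$ at a point of $\overline\Om$. In the limit, $x_{C^s}(\theta)\in\overline\Om$ whenever this point is well defined. Thus $\mu_{C^s}$ is supported in $\overline\Om$.

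Let $t$ be regular. By \eqref{eq:swept}, the measure $\int_0^t\mu_{C^s}ds$ is the weak limit of $\mathbf 1_{E_\eps^t}dx$. It is therefore absolutely continuous, and its density on $\Om$ is $\mathbf 1_{\Om\setminus C^t}$. It is also supported in $\overline\Om$, and $|\partial\Om|=0$. This proves \eqref{eq:flow} at regular times, and then at all times by right continuity.

We now pass to the limit in \eqref{ineq:scheme} at a regular time $t$. It suffices to show that
$$\lambda(\Om\cap C^t)\le\liminf_{\eps\to0}\lambda(\Om\cap C_\eps^t).$$
If the right-hand side is finite, a subsequence of non-negative minimizers converges weakly to some $u\in W_0^{1,p}(\Om)$ with $\|u\|_{L^q}=1$. This limit vanishes almost everywhere outside the convex set $C^t$, so $u\in W_0^{1,p}(C^t)$. Taking the minimum of two non-negative approximating sequences, compactly supported in $\Om$ and in $C^t$, we see that $u\in W_0^{1,p}(\Om\cap C^t)$. The claim follows from weak lower semicontinuity.

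This gives \eqref{ineq:main} at regular times. It holds at all times because $R(\Om^t)\ge R(\Om^s)$ for $s>t$.

\step{Fourth} We conclude. An arbitrary bounded open set $\Om$ is the increasing union of sets $D_i$ that are finite unions of balls. By the second step, the corresponding convex sets $C_i^t$ increase with $i$. Set $C^t:=\bigcup_iC_i^t$. Then $C^t=\bigcup_{s>t}C^s$, and both \eqref{eq:flow} and \eqref{ineq:main} pass to the limit.

By uniqueness, the flow does not depend on the exponents used to construct it. Applying \eqref{ineq:main} to $\Om^s$, we find that $R(\Om^t)^n+nt$ is non-decreasing. Since $|\Om^t|=|\Om|-n\omega_nt$, the deficit is non-increasing.

As $t\to T$, we have $|\Om^t|\to0$. Then $\lambda(\Om^t)\to\infty$, since otherwise Rellich's theorem would produce a function of norm $1$ that vanishes almost everywhere. Hence the deficit tends to $0$.

If $\Om$ is smooth and uniformly convex, uniqueness shows that $(\Om^t)$ is the classical flow. The strict monotonicity then follows from \eqref{eq:rho} and the equality case of Proposition \ref{prop:abp}, with $V=0$.

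It remains to treat $p=q=1$. For every bounded open set, $\lambda_{p,p}\to\lambda_{1,1}$ as $p\to1$. The upper bound is obtained with a fixed test function, and the lower bound is Cheeger's inequality $\lambda_{p,p}\ge(\lambda_{1,1}/p)^p$. Therefore, the monotonicity and the bounds $0\le\delta_{p,p}(\Om^t)\le|\Om^t|$ pass to the limit. \qed

\subsection{Proof of Theorem \ref{th:csf}}

Let $q=p>1$, so that $\gamma=1$. Let $D\subset\R^2$ be any smooth bounded domain, and let $u$ be the positive minimizer for $\Lambda=\lambda(D)$. On $O\cup\partial D$, we consider the vector field
$$W:=(\dv\nu)\,\nu-(D\nu)\,\nu=\kappa\,\nu-\frac{\partial_eg}g\,e.$$
Since $|\nu|=1$, we have in $O$
$$\dv W=(\operatorname{tr}D\nu)^2-\operatorname{tr}\big((D\nu)^2\big)=2\det D\nu=0.$$
Let $a:=A(u,g)$. By \eqref{eq:key} and \eqref{eq:dA},
$$\nabla a\cdot W=g^p\,r\kappa(2-r\kappa)-(p-1)r^2g^{p-2}(\partial_eg)^2=g^p-\mathcal E,$$
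where
$$\mathcal E:=(1-r\kappa)^2g^p+(p-1)r^2g^{p-2}(\partial_eg)^2\ge0.$$

The function $a$ is continuous on $\overline D$ and vanishes exactly at the critical points of $u$. Thus, for $\eps>0$, the field $(a-\eps)_+W$ extends by zero to a field that is continuous on $\overline D$ and locally Lipschitz in $D$, with bounded divergence. Applying the divergence theorem on $\{u>\eta\}$ and letting $\eta\to0$, we get
$$\int_{\partial D}(a-\eps)_+\,\kappa\,d\Ha^1=\int_{\{a>\eps\}}(g^p-\mathcal E)\,dx.$$
We let $\eps\to0$. By monotone convergence and \eqref{eq:Aboundary},
\begin{equation}\label{eq:planar}
\int_{\partial D}\Big(\frac gb\Big)^p\kappa\,d\Ha^1=2\pi-\frac{2\pi}{\lambda(D)}\int_O\mathcal E\,dx.
\end{equation}

We now take $D=\Om(t)$ and apply \eqref{eq:rho} with $v=\kappa$. Since $\frac d{dt}|\Om(t)|=-2\pi$, the locally Lipschitz function $\delta_{p,p}(\Om(t))$ satisfies, for almost every $t$,
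$$\frac d{dt}\delta_{p,p}(\Om(t))=-\frac{2\pi}{\lambda(\Om(t))}\int_O\mathcal E\,dx\le0.$$
The monotonicity for $p=1$ follows by letting $p\to1$ as before.

The deficit tends to $0$ as $t\to T$, because $\Om(t)$ shrinks to a point. For $p=2$, the function $U(y)$ is a multiple of $J_0(\sqrt\Lambda\,y)$, so $r$ is the function given in the statement. Integrating over $(0,T)$ gives the formula. \qed

\section{Discussion and applications}\label{s:discussion}

\subsection{The Faber--Krahn inequality without symmetrization}

A non-increasing function that tends to $0$ is non-negative. Theorem \ref{th:main} therefore contains the inequalities of Faber--Krahn and Saint-Venant, as well as their analogue for the Cheeger constant.

\begin{corollary}
Let $\Om\subset\R^n$ be a non-empty bounded open set and $B$ a ball of the same volume. Then $\lambda_{p,q}(\Om)\ge\lambda_{p,q}(B)$ for all $1\le q\le p<\infty$.
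\end{corollary}

The statement is classical, but the proof above uses neither rearrangements nor the sharp isoperimetric inequality. The sharp constant comes from the arithmetic--geometric mean inequality in \eqref{ineq:area}. This is related to Cabr\'e's question \cite[Open Problem 1]{cabre} of proving the Faber--Krahn inequality by the ABP method. Here an ABP argument gives the sharp bound on the derivative of the eigenvalue, and the flow is needed to integrate it.

\subsection{A sharp bound on the Hessian of the first eigenfunction}

\begin{corollary}
Let $\Om\subset\R^2$ be a smooth bounded domain and $u$ its first eigenfunction, with $\|u\|_{L^2}=1$. Then
$$\int_\Om|D^2u|^2\,dx\ge\Big(1-\frac2{j^2}\Big)\lambda_1(\Om)^2,$$
with equality if and only if $\Om$ is a disk.
\end{corollary}
\begin{proof}
Integration by parts gives
$$\lambda_1(\Om)^2-\int_\Om|D^2u|^2=\int_\Om(\Delta u)^2-|D^2u|^2=\int_{\partial\Om}\kappa\,|\nabla u|^2\,d\Ha^1.$$
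By \eqref{eq:planar} and \eqref{eq:b}, this is at most $2\pi b^2=2\lambda_1(\Om)^2/j^2$. Equality means that $\mathcal E=0$, which holds for disks. Conversely, $\mathcal E=0$ forces $\kappa=1/\rho$ on $\partial\Om$, so $\Om$ is a disk.
\end{proof}

\section{About other normalizations and other flows}\label{s:other}

\subsection{The choice of the deficit}

One could hope to strengthen Theorem \ref{th:main} by comparing lower powers of the radii, or their quotient. This is impossible in general, even for convex bodies.

\begin{proposition}\label{prop:optimal}
Let $n\ge2$ and $0<\beta<n$. There is a smooth uniformly convex $\Om\subset\R^n$ such that, for all large $p$, neither of the functions
$$t\longmapsto\big(|\Om^t|/\omega_n\big)^{\beta/n}-R_{p,p}(\Om^t)^\beta\qquad\text{and}\qquad t\longmapsto|\Om^t|^{p/n}\lambda_{p,p}(\Om^t)$$
is non-increasing.
\end{proposition}
\begin{proof}
Take a smooth uniformly convex $\Om\supsetneq B_1$ that coincides with $B_1$ near $\pm e_1$. The width of $\Om^t$ in the direction $e_1$ is $2-2t+o(t)$. So its inradius $\iota(t)$ satisfies $\iota(0)=1$ and $\iota(t)\le1-t+o(t)$.

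The function $v(t):=(|\Om^t|/\omega_n)^{1/n}$ satisfies $v(0)>1$ and $v'=-v^{1-n}$. Hence both $v^\beta-\iota^\beta$ and $v/\iota$ are strictly larger at some small time $t>0$ than at $0$. We conclude because $R_{p,p}$ tends to the inradius as $p\to\infty$ \cite{jlm}.
\end{proof}

\subsection{Parallel bodies}

Let $\Om_t$ denote the parallel body of $\Om\in\K^n$ at signed distance $t$, which is inner for $t<0$. Conjecture 2 of \cite{ftouhi} states that $J(\Om_t):=|\Om_t|^{2/n}\lambda_1(\Om_t)$ is always non-increasing in $t$.

\begin{proposition}
This conjecture is false in every dimension $n\ge2$.
\end{proposition}
\begin{proof}
Let $\Sigma:=\{\theta\in\Sp\mid\theta_1<1/2\}$ and $\varphi\in C_c^\infty(\Sigma)$. We set
$$Z(\eps):=\{x\in\R^n\mid x\cdot\theta<1+\eps\varphi(\theta)\ \text{for all }\theta\in\overline\Sigma\}.$$
The set $Z:=Z(0)$ is the interior of $\conv(B_1\cup\{2e_1\})$. For small $|\eps|$, $Z(\eps)$ is a smooth deformation of $Z$, with normal speed $\varphi$ on the spherical part $\Sigma$ of its boundary. Moreover,
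$$Z(\eps)_{-t}=(1-t)\,Z\big(\eps/(1-t)\big)\qquad\text{for }0<t<1.$$

Suppose that the conjecture holds. Then $J(Z(\eps))$ is non-decreasing in $|\eps|$ on each side of $0$, so it has a local minimum at $\eps=0$. As $\varphi$ is arbitrary, Hadamard's formula shows that the first eigenfunction $u$ of $Z$ has constant normal derivative on $\Sigma$.

Let $w$ be the radial solution of $-\Delta w=\lambda_1(Z)w$ in $\R^n\setminus\{0\}$ with the same Cauchy data as $u$ on $\Sigma$. By Holmgren's theorem and analyticity, $u=w$ in $Z\setminus\{0\}$. Then $u(e_1)=0$, which is impossible since $e_1\in Z$.
\end{proof}

\subsection{The mean curvature flow}

\begin{proposition}
If $n\ge3$, there is a smooth convex body along whose mean curvature flow $J=|\cdot|^{2/n}\lambda_1$ fails to be non-increasing.
\end{proposition}
\begin{proof}
Let $B'_y$ be the ball of radius $y$ in $\R^{n-1}$. For $\ell>1$, take a smooth convex set with
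$$B'_1\times(-\ell,\ell)\subset\Om\subset B'_1\times(-\ell-1,\ell+1).$$
Its flow $\Om(t)$ stays smooth and convex until it shrinks to a point \cite{huisken}. Since $B_1\subset\Om$, it exists for $0\le t\le t_0:=1/(4n)$. By comparison with a shrinking cylinder,
$$\Om(t)\subset B'_{y(t)}\times(-\ell-1,\ell+1),\qquad y(t)^2=1-2(n-2)t.$$
The total mean curvature is a multiple of a quermassintegral, so it is monotone under inclusion of convex bodies. Hence, as $\ell\to\infty$,
$$-\frac d{dt}|\Om(t)|=\int_{\partial\Om(t)}H\,d\Ha^{n-1}\le-2\ell\,\omega_{n-1}\frac d{dt}\big(y^{n-1}\big)+O(1).$$
Therefore $|\Om(t_0)|\ge2\ell\,\omega_{n-1}y(t_0)^{n-1}-O(1)$. We also have $\lambda_1(\Om(t_0))\ge\lambda_1(B_1')/y(t_0)^2$, while $\lambda_1(\Om)\to\lambda_1(B_1')$. It follows that
$$\liminf_{\ell\to\infty}\frac{J(\Om(t_0))}{J(\Om)}\ge y(t_0)^{-2/n}>1.\qedhere$$
\end{proof}

\section{Conclusion}

Erosion by Gauss curvature decreases the Faber--Krahn, Saint-Venant and Cheeger deficits of every bounded open set, in every dimension. In the plane, the curve shortening flow does the same for the eigenvalues $\lambda_{p,p}$ and the Cheeger constant. Both results come from the energy function of Lemma \ref{lem:A}.

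Two questions are not settled here. The first is whether the quotient $|\Om|\lambda_1(\Om)$, or its analogue for the torsional rigidity, is monotone along the curve shortening flow of \textit{convex} curves, as asked in \cite{hlxy}. The counterexamples of Section \ref{s:other} do not cover this case. The second is whether Theorem \ref{th:main} extends to subcritical exponents $q>p$, for which $\gamma<1$ and the use of Jensen's inequality after \eqref{ineq:area} breaks down.

\end{document}
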